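\documentclass{article}
\usepackage[a4paper,left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,natbib,hyperref}

\theoremstyle{definition}
\newtheorem{assume}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\Ipq}{\mathbf{I}_{p,q}}
\newcommand{\Opq}{\mathbb{O}(p,q)}
\newcommand{\XA}{\mathbf{X}_{\mathbf{A}}}
\newcommand{\Ap}{\mathbf{A}_{\perp}}
\newcommand{\tinf}{2\to\infty}
\newcommand{\Oh}{\mathrm{O}}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of the limit theorems for\\ spectral embedding of weighted graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
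Gallagher, Jones, Bertiger, Priebe and Rubin-Delanchy showed that the spectral embedding of a weighted graph with low-rank mean is uniformly consistent and asymptotically Gaussian, up to an indefinite orthogonal transformation. We give a short, self-contained proof of both statements. Two steps of the power method, started at the true positions, yield an exact formula for a linear image of the embedding. The same formula shows that the linear map is nearly indefinite orthogonal. No eigenspace perturbation theorem is needed. The argument requires only bounded moments in place of exponential tails, and improves the uniform error bound to order $(\log n/n)^{1/2}$.
\end{abstract}

\section{Introduction}

The edges of a network often carry numbers, such as counts or p-values. Spectral embedding turns such a network into a point cloud, using the leading eigenvectors of its weight matrix $\m A$. Under a model in which the mean matrix $\m P$ has low rank, \citet{GJBPR} proved that all the points are close to their latent positions (their Theorem~1) and that the error in each is asymptotically Gaussian (their Theorem~2). Their comparison of edge weight representations rests on these results.

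The difficulty in such theorems is that the eigenvectors depend on the noise, and must be controlled one row at a time. Three approaches are in common use:
\begin{itemize}
\item Procrustes decomposition. Building on work for binary graphs \citep{Athreya,Lyzinski,GRDPG}, \citet{GJBPR} align the eigenvectors of $\m A$ and $\m P$ with the help of the Davis--Kahan theorem. They show that the alignment nearly commutes with several functions of the eigenvalue matrices, then bound four residuals, one through an exchangeability argument. \citet{Marenco} build on these techniques for a positive-definite model with sub-Weibull weights.
\item Series expansion. The eigenvectors can be expanded in powers of the noise \citep{Eldridge,Cape}. The proof of \citet{Cape} is the shortest we know for a comparable result. It also uses Davis--Kahan and approximate commutation, and takes its noise bounds as hypotheses. Its central limit theorem concerns unscaled eigenvectors with positive eigenvalues.
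\item Leave-one-out analysis. Dependence can be removed by comparing $\m A$ with $n$ auxiliary matrices, each with its own perturbation bounds \citep{Abbe}. For entrywise limit theorems with weak signals, see \citet{Xie}.
\end{itemize}

Our proof never compares the eigenvectors of $\m A$ with those of $\m P$. We choose the alignment so that the embedding enters only through the truncated eigendecomposition of $\m A$. This equals $\m A$ minus a matrix whose norm is at most that of the noise, and the rest is matrix multiplication.

Several ingredients have precedents. That one power step from the truth approximates an eigenvector entrywise is the main message of \citet{Abbe}; \citet{ZhongLing} use a Newton step in a similar role. Powers of $\m A$ replace the Davis--Kahan theorem in the work of \citet{Mukherjee} and \citet{Mao} on community recovery. In factor models, \citet{BaiNg} shorten proofs by choosing a convenient alignment matrix, which there need not be orthogonal. Our final adjustment of the alignment is the indefinite polar decomposition \citep{Higham}. Our moment count is the classical one of \citet{Wigner}, applied to entries of matrix powers as in \citet[Lemma~7.10]{EKYY}. What we add is the pair of identities~\eqref{Eq:Two} below, which supply the expansion and the alignment together.

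Section~\ref{Sec:Summary} outlines the argument, Section~\ref{Sec:Model} states the model and the theorems, and Section~\ref{Sec:Conc} discusses their scope. The Appendix contains the complete proof.

\section{Executive summary}
\label{Sec:Summary}

Let the rows of $\m X\in\R^{n\times d}$ be the latent positions, and let $\Ipq$ be the diagonal matrix with $p$ entries $1$ followed by $q=d-p$ entries $-1$. The weight matrix has two decompositions,
\begin{equation}
\label{Eq:Decomp}
\m A=\m P+\m E=\XA\m J\XA^\top+\Ap,\qquad \m P=\m X\Ipq\m X^\top.
\end{equation}
Here $\m E$ is the noise, $\XA$ is the embedding, $\m J$ holds the signs of the retained eigenvalues, and $\Ap$ is the discarded part of the eigendecomposition. Define
\begin{equation}
\label{Eq:Defs}
\m G=(\m X^\top\m X)^{-1}\Ipq,\qquad \m Y=\m A\m X\m G,\qquad \m N=\m J\XA^\top\m Y\m G.
\end{equation}
Since $\m P\m X\m G=\m X$, the first power step $\m Y=\m X+\m E\m X\m G$ is the truth plus a term linear in the noise. A second step, taken with $\m A-\Ap$, gives
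\begin{equation}
\label{Eq:Two}
\XA\m N=\m Y+\m R\qquad\text{and}\qquad \m N^\top\m J\m N=\m G^\top\m Y^\top(\m Y+\m R),
\end{equation}
with an explicit remainder $\m R$. The proof consists of three observations.
\begin{itemize}
\item The remainder has three terms, each with rows of size at most about $1/n$.
\item By the second identity, $\m N^\top\m J\m N$ is within about $1/n$ of $\m G^\top\m X^\top\m X=\Ipq$. An adjustment of that size makes $\m N$ exactly indefinite orthogonal.
\item The rows of $\m E\m X$ are sums of independent vectors, so Bernstein's inequality and the classical central limit theorem finish the proof.
\end{itemize}
Table~\ref{Tab:Compare} lists the steps that are saved.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
 & Gallagher et al. & Cape et al. & This article\\
\midrule
Eigenspace perturbation bound & Davis--Kahan & Davis--Kahan & none\\
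Approximate commutation bounds & five & two & none\\
Noise--eigenvector dependence & exchangeability & series expansion & $\|\Ap\|\le\|\m E\|$\\
Spectral norm of the noise & matrix Bernstein & assumed & moment count\\
Limit law with negative eigenvalues & yes & no & yes\\
\bottomrule
\end{tabular}
\caption{Comparison with the proofs of \citet{GJBPR} and \citet{Cape}.}
\label{Tab:Compare}
\end{table}

\section{Weighted generalized random dot product graph}
\label{Sec:Model}

The model and the estimator are those of \citet{GJBPR}.

\begin{defn}[Weighted generalized random dot product graph]
Let $F$ be a distribution on a space $\Z$ and let $\phi:\Z\to\R^d$. For $\m z_1,\m z_2\in\Z$, let $H(\m z_1,\m z_2)=H(\m z_2,\m z_1)$ be a distribution on $\R$ with mean $\phi(\m z_1)^\top\Ipq\phi(\m z_2)$ and variance $v(\m z_1,\m z_2)$. Draw $\m Z_1,\ldots,\m Z_n$ independently from $F$. Given these, draw $\m A_{ij}=\m A_{ji}\sim H(\m Z_i,\m Z_j)$ independently for $i<j$. The latent positions are $\m X_i=\phi(\m Z_i)$, and $\m X=[\m X_1|\cdots|\m X_n]^\top$.
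\end{defn}

We set $\m A_{ii}=0$, as in the original proofs. Independent self-loops $\m A_{ii}\sim H(\m Z_i,\m Z_i)$ would require no change to our argument.

\begin{defn}[Adjacency spectral embedding]
Let the diagonal matrix $\m\Lambda_{\m A}$ contain the $d$ eigenvalues of $\m A$ of greatest magnitude, in decreasing order of signed value, and let the columns of $\m U_{\m A}$ be corresponding orthonormal eigenvectors. The embedding is $\XA=\m U_{\m A}|\m\Lambda_{\m A}|^{1/2}$.
\end{defn}

Let $\m J$ be the diagonal matrix of signs of these eigenvalues, counting zero as positive. Equation~\eqref{Eq:Decomp} then defines $\m E$ and $\Ap$.

\subsection{Asymptotics}

The positions are identifiable only up to the group $\Opq=\{\m Q:\m Q\Ipq\m Q^\top=\Ipq\}$. Equivalently, $\m Q\in\Opq$ when $\m Q^\top\Ipq\m Q=\Ipq$. Throughout, $F$, $H$ and $\phi$ are fixed as $n\to\infty$.

\begin{assume}
\label{Ass:Reg}
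The following two conditions hold.
\begin{enumerate}[label=\emph{\textbf{\roman*.}}]
\item (Minimal dimensionality) For $\m Z\sim F$, the matrix $\m\Delta=\E\{\phi(\m Z)\phi(\m Z)^\top\}$ is invertible.
\item (Bounded moments) For every $r\ge1$, the $r$th absolute moment of $H(\m z_1,\m z_2)$ is bounded uniformly in $\m z_1,\m z_2$.
\end{enumerate}
\end{assume}

\citet{GJBPR} assume the first condition, bounded means, and a tail bound $\Prob\{|A|<\beta_\rho\log^\alpha(t)\}>1-t^{-\rho}$ for $A\sim H(\m z_1,\m z_2)$, with constants $\alpha,\beta_\rho>0$ not depending on $\m z_1,\m z_2$. Taking $\rho=1$ and $t=e^s$ gives $\Prob(|A|\ge\beta_1s^\alpha)\le e^{-s}$. This bounds every moment, even if it is required only for $s$ above a fixed threshold. Their hypotheses therefore imply ours. Ours also admit, for example, a weighted stochastic block model with log-normal weights.

Write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_{\tinf}$ for the largest Euclidean norm of a row.

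\begin{thm}[Two-to-infinity norm]
\label{Thm:2Inf}
Under Assumption~\ref{Ass:Reg} there are matrices $\m Q_n\in\Opq$ with the following property. For every $c>0$ there is a constant $C$ such that, with probability $1-\Oh(n^{-c})$,
\[
\|\XA\m Q_n-\m X\|_{\tinf}\le Cn^{-1/2}\log^{1/2}(n).
\]
In particular, the left-hand side is $\Oh(n^{-1/2}\log^{1/2}(n))$ almost surely.
\end{thm}

This implies the original bound, $\Oh(n^{-1/2}\log^{3\alpha+3/2}(n))$. For the next result, let $\Phi(\cdot,\m\Sigma)$ be the distribution function of $\mathcal N(\m 0,\m\Sigma)$. Conditioning on $\m Z_i=\m z$ means fixing that variable and drawing the others from $F$, so $\m z$ need not be an atom.

\begin{thm}[Central limit theorem]
\label{Thm:CLT}
Under Assumption~\ref{Ass:Reg}, fix an index $i$ and any $\m z\in\Z$. With $\m Z\sim F$, put
\[
\m\Sigma(\m z)=\Ipq\m\Delta^{-1}\E\{v(\m z,\m Z)\phi(\m Z)\phi(\m Z)^\top\}\m\Delta^{-1}\Ipq.
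\]
For the same matrices $\m Q_n$, and every continuity point $\m x\in\R^d$ of the limit,
\[
\Prob\left\{n^{1/2}(\XA\m Q_n-\m X)_i^\top\le\m x\mid\m Z_i=\m z\right\}\to\Phi\{\m x,\m\Sigma(\m z)\}.
\]
\end{thm}

Every $\m x$ is a continuity point unless $\m\Sigma(\m z)$ has a zero on its diagonal, a case discussed in Section~\ref{Sec:Constant}.

The alignment is explicit. With $\m N$ as in~\eqref{Eq:Defs}, set
\begin{equation}
\label{Eq:Q}
\m M=\Ipq\m N^\top\m J\m N,\qquad
\m S=\m M^{-1/2}=\sum_{k\ge0}\binom{-1/2}{k}(\m M-\m I)^k,\qquad
\m Q_n=\m N\m S,
\end{equation}
provided that $\m X$ has rank $d$ and $\|\m M-\m I\|\le1/2$. Otherwise set $\m Q_n=\m I$.

\subsection{Constant weights}
\label{Sec:Constant}

The original central limit theorem is written for all $\m x$. Its proof concludes with convergence in distribution, and the statement has to be read in that sense when the limit is degenerate. To see this, take $d=p=1$, $\phi\equiv-1$ and every edge weight equal to $1$. The tail condition holds for large $t$, and $\m\Sigma(\m z)=0$. For $n\ge3$, all entries of $\XA$ equal $\pm(1-1/n)^{1/2}$. Hence every entry of $\XA\m Q_n-\m X$ is strictly positive for both possible choices $\m Q_n=\pm1$. At $\m x=0$ the probability in Theorem~\ref{Thm:CLT} is $0$, whereas $\Phi(0,0)=1$.

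\section{Conclusion}
\label{Sec:Conc}

Both limit theorems follow from two matrix identities and a moment count. The only outside results used are elementary linear algebra, standard scalar inequalities, and the classical limit theorems for independent, identically distributed vectors. Negative and repeated eigenvalues need no separate treatment. Like the original theorems, ours concern a fixed model, whose signal eigenvalues have order $n$. This is why two power steps suffice, and we make no claim about the sparse regimes reached by series and leave-one-out methods.

\newpage
\appendix
\begin{center}\Large\bf Appendix\end{center}

\section{Proofs of consistency and asymptotic normality}

We first prove a deterministic expansion and then check its hypotheses. For a matrix $\m B$ with $n$ rows, we use without comment that
\[
\|\m B\m C\|_{\tinf}\le\|\m B\|_{\tinf}\|\m C\|
\qquad\text{and}\qquad
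\|\m B\|_{\tinf}\le\|\m B\|\le n^{1/2}\|\m B\|_{\tinf}.
\]
Fix any $\varepsilon\in(0,1/8)$ and put $\kappa=n^\varepsilon$, so that $\kappa^4/n=\mathrm o(n^{-1/2})$.

\begin{prop}
\label{Prop:Expansion}
Let $\m A$ be symmetric and let $\m X$ have rank $d$. Suppose that, for a constant $L$,
\begin{gather}
\|\m X\|_{\tinf}\le L,\qquad \|\m G\|\le L/n,\label{Eq:Signal}\\
\|\m E\|\le\kappa n^{1/2},\qquad \|\m X^\top\m E\m X\|\le\kappa n,\qquad \|\m E^2\m X\|_{\tinf}\le\kappa n.\label{Eq:Noise}
\end{gather}
Then, for $n\ge n_0(L,d,\varepsilon)$, the matrix $\m Q_n$ in~\eqref{Eq:Q} belongs to $\Opq$ and
\begin{equation}
\label{Eq:Expansion}
\|\XA\m Q_n-\m X-\m E\m X\m G\|_{\tinf}=\Oh(\kappa^4/n),
\end{equation}
where the implied constant depends only on $L$.
\end{prop}

\begin{proof}
Put $\m D=\m E\m X\m G$. The definition of $\m G$ gives
\[
(\m A-\m E)\m X\m G=\m X,\qquad \m G^\top\m X^\top\m X=\Ipq,\qquad \m Y=\m X+\m D.
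\]
By hypothesis, $\|\m D\|=\Oh(\kappa)$, and both $\|\m X\|$ and $\|\m Y\|$ are $\Oh(n^{1/2})$.

\medskip\noindent\emph{\textbf{i.} The first identity.}
Orthogonality of the eigenvectors gives $\Ap\m A=\Ap^2$. Also $\|\Ap\|\le\|\m E\|$. Indeed, the span of $d+1$ orthonormal eigenvectors of $\m A$ with eigenvalues of greatest magnitude contains a unit vector $\m u$ with $\m X^\top\m u=\m 0$, and then $\|\Ap\|\le\|\m A\m u\|=\|\m E\m u\|$.

By~\eqref{Eq:Decomp} and~\eqref{Eq:Defs}, $\XA\m N=\m A\m Y\m G-\Ap\m Y\m G$. The two terms are
\begin{align*}
\m A\m Y\m G&=\m A(\m X+\m D)\m G=\m Y+(\m P+\m E)\m E\m X\m G^2,\\
\Ap\m Y\m G&=\Ap^2\m X\m G^2=\Ap^2(\Ap-\m E)\m X\m G^3,
\end{align*}
where the last equality substitutes $(\m A-\m E)\m X\m G$ for $\m X$. Hence $\XA\m N=\m Y+\m R$, with
\[
\m R=\m X\Ipq(\m X^\top\m E\m X)\m G^2+\m E^2\m X\m G^2-\Ap^2(\Ap-\m E)\m X\m G^3.
\]
The first two terms have two-to-infinity norm $\Oh(\kappa n\cdot n^{-2})$. The third has spectral norm at most $2\|\m E\|^3\|\m X\|\|\m G\|^3=\Oh(\kappa^3/n)$. Thus $\|\m R\|_{\tinf}=\Oh(\kappa^3/n)$ and $\|\m R\|=\Oh(\kappa^3n^{-1/2})$.

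\medskip\noindent\emph{\textbf{ii.} The second identity.}
Since $\m N^\top\m J=\m G^\top\m Y^\top\XA$, the first identity gives
\[
\m N^\top\m J\m N=\m G^\top\m Y^\top(\m Y+\m R)
=\Ipq+\m G^\top\left(\m X^\top\m D+\m D^\top\m X+\m D^\top\m D+\m Y^\top\m R\right).
\]
Here $\m X^\top\m D=(\m X^\top\m E\m X)\m G$ has norm $\Oh(\kappa)$, while $\|\m D^\top\m D\|=\Oh(\kappa^2)$ and $\|\m Y^\top\m R\|=\Oh(\kappa^3)$. Therefore $\|\m M-\m I\|=\Oh(\kappa^3/n)$, which is at most $1/2$ for large $n$.

\medskip\noindent\emph{\textbf{iii.} The adjustment.}
Whenever $\|\m M-\m I\|\le1/2$, the binomial series in~\eqref{Eq:Q} converges and $\m S\m M\m S=\m I$. Its coefficients have magnitude at most one, so $\|\m S-\m I\|\le2\|\m M-\m I\|$. Since $\Ipq\m M=\m N^\top\m J\m N$ is symmetric, we have $\m M^\top\Ipq=\Ipq\m M$, and hence $\m S^\top\Ipq=\Ipq\m S$ term by term. It follows that
\[
\m Q_n^\top\m J\m Q_n=\m S^\top\Ipq\m M\m S=\Ipq\m S\m M\m S=\Ipq.
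\]
By Sylvester's law of inertia, $\m J$ has exactly $p$ positive entries. These come first, so $\m J=\Ipq$ and $\m Q_n\in\Opq$. Finally,
\[
\XA\m Q_n-\m Y=\m R\m S+\m Y(\m S-\m I),
\]
and $\|\m Y\|_{\tinf}\le L+\|\m D\|=\Oh(\kappa)$. This proves~\eqref{Eq:Expansion}.
\end{proof}

The proof that $\m Q_n\in\Opq$ used only $\|\m M-\m I\|\le1/2$. With the convention following~\eqref{Eq:Q}, the matrix $\m Q_n$ therefore belongs to $\Opq$ for every outcome.

\begin{prop}
\label{Prop:Bounds}
Under Assumption~\ref{Ass:Reg}, the map $\phi$ is bounded, and there is a constant $L$ such that \eqref{Eq:Signal} and~\eqref{Eq:Noise} hold with probability $1-\Oh(n^{-c})$ for every $c>0$. The same is true conditional on $\m Z_i=\m z$, for any $\m z\in\Z$.
\end{prop}

\begin{proof}
\emph{\textbf{i.} The positions.}
Since $\m\Delta$ is invertible, some vectors $\phi(\m z_1),\ldots,\phi(\m z_d)$ form a basis of $\R^d$. The $d$ means $\phi(\m z)^\top\Ipq\phi(\m z_a)$ are bounded in $\m z$, so $\phi$ is bounded. Thus $n^{-1}\m X^\top\m X$ is an average of bounded independent matrices with mean $\m\Delta$. Let $\delta>0$ be the least eigenvalue of $\m\Delta$. Hoeffding's inequality, applied to each entry, gives $\|n^{-1}\m X^\top\m X-\m\Delta\|\le\delta/4$ outside an event of exponentially small probability. Replacing $\m Z_i$ by $\m z$ changes the average by $\Oh(1/n)$. In either case, for large $n$, $\m X$ has rank $d$ and $\|\m G\|\le2/(\delta n)$ outside that event.

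\medskip\noindent\emph{\textbf{ii.} The noise.}
Fix arbitrary values of $\m Z_1,\ldots,\m Z_n$; no constant below depends on them. The entries $\m E_{ab}$, $a\le b$, are now independent, have uniformly bounded moments of each order, and have mean zero when $a\ne b$. For a fixed integer $k\ge1$, columns $\m x,\m y$ of $\m X$ and any index $j$, we claim that
\begin{equation}
\label{Eq:Moments}
\E\{\tr(\m E^{2k})\}=\Oh(n^{k+1}),\qquad
\E\{(\m x^\top\m E\m y)^{2k}\}=\Oh(n^{2k}),\qquad
\E\{(\m E^2\m x)_j^{2k}\}=\Oh(n^{2k}).
\end{equation}
Expand each expression as a sum over tuples of indices. Every term is a bounded coefficient times the expectation of a product of at most $4k$ entries of $\m E$, and so is $\Oh(1)$ by H\"older's inequality. Regard a factor $\m E_{ab}$ with $a\ne b$ as an edge $\{a,b\}$. A term vanishes unless each of its edges occurs at least twice. For the terms that survive:
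\begin{itemize}
\item In the first sum, the $2k$ factors form a closed walk. The indices span a connected graph with at most $k$ distinct edges, so they take at most $k+1$ values.
\item In the second, each value that occurs among the $4k$ indices occurs at least twice, a diagonal factor supplying two occurrences by itself. There are at most $2k$ values.
\item In the third, the $4k$ factors form $2k$ walks $\m E_{ja}\m E_{ab}$ out of $j$. They span a connected graph with at most $2k$ distinct edges, so there are at most $2k$ values other than $j$.
\end{itemize}
There are $\Oh(n^r)$ tuples of a fixed length with at most $r$ freely chosen values, which proves~\eqref{Eq:Moments}.

Now use $\|\m E\|^{2k}\le\tr(\m E^{2k})$, Markov's inequality, and a union bound over the $d^2$ entries of $\m X^\top\m E\m X$ and the $nd$ entries of $\m E^2\m X$, each at threshold $\kappa n/d$. We find that~\eqref{Eq:Noise} fails with probability $\Oh(n\kappa^{-2k})=\Oh(n^{1-2k\varepsilon})$. Take $k\ge(c+1)/(2\varepsilon)$, and average over the latent variables that are not being conditioned on.
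\end{proof}

\subsection{Proof of Theorem~\ref{Thm:2Inf}}

\begin{proof}
By the two propositions and $\|\m G\|\le L/n$, it suffices to show that $\|\m E\m X\|_{\tinf}=\Oh\{(n\log n)^{1/2}\}$ with probability $1-\Oh(n^{-c})$. We use Bernstein's inequality \citep[Chapter~2]{BLM}: if $\eta_j$ are independent and centered, with $|\eta_j|\le b$ and variances summing to at most $V$, then for $t>0$,
\[
\Prob\Big(\Big|\sum_j\eta_j\Big|>t\Big)\le2\exp\left(-\frac{t^2}{2V+2bt/3}\right).
\]

Fix the latent variables, an index $i$ and a column $\m x$ of $\m X$. Put $\xi_j=\m E_{ij}\m x_j$ and $\xi_j'=\xi_j\mathbb I(|\xi_j|\le n^{1/4})$. Markov's inequality with the moment of order $4(c+2)$ gives $\Prob(\xi_j\ne\xi_j')=\Oh(n^{-c-2})$. For $j\ne i$,
\[
|\E\xi_j'|=|\E(\xi_j-\xi_j')|\le n^{-1/2}\E|\xi_j|^3,
\]
and $\E\xi_i'=\Oh(1)$, so $\sum_j\E\xi_j'=\Oh(n^{1/2})$.

Apply Bernstein's inequality to $\eta_j=\xi_j'-\E\xi_j'$, with $b=2n^{1/4}$, $V$ a constant multiple of $n$, and $t=C'(n\log n)^{1/2}$. Since $bt=\mathrm o(n)$, the bound is $\Oh(n^{-c-1})$ when $C'$ is large enough. All constants are uniform in $i$ and the latent variables, so a union bound over the $nd$ entries of $\m E\m X$ gives the claim. The almost sure statement follows from the case $c=2$ and the Borel--Cantelli lemma.
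\end{proof}

\subsection{Proof of Theorem~\ref{Thm:CLT}}

\begin{proof}
Condition on $\m Z_i=\m z$. By the two propositions,
\[
n^{1/2}(\XA\m Q_n-\m X)_i^\top=(n\m G^\top)\,n^{-1/2}\sum_{j\ne i}\m E_{ij}\m X_j+\m r_n,
\]
where $\m r_n\to\m 0$ in probability. The diagonal term $(n\m G^\top)n^{-1/2}\m E_{ii}\m X_i$ has been absorbed into $\m r_n$. The vectors $\m E_{ij}\m X_j$, $j\ne i$, are independent and identically distributed, with mean zero and covariance $\E\{v(\m z,\m Z)\phi(\m Z)\phi(\m Z)^\top\}$. By the law of large numbers,
\[
n\m G^\top=\Ipq(n^{-1}\m X^\top\m X)^{-1}\to\Ipq\m\Delta^{-1}
\]
in probability. The multivariate central limit theorem and Slutsky's lemma now give convergence in distribution to $\mathcal N(\m 0,\m\Sigma(\m z))$.
\end{proof}

\end{document}
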